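# AN ADAPTIVE MULTI-PASS ORTHOGONAL-SERIES DENSITY ESTIMATOR WITH NO LOGARITHMIC PENALTY ON AVERAGE OVER SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X_1,\dots,X_N$ be independent with an unknown density $f$ on $[0,1]$ that is continuous and positive at an interior point $x_0$. Anderson and de Figueiredo reduced the bias of a Fourier series estimator by transforming the series with a preliminary estimate. Here that step is repeated at doubling resolutions with one nonnegative kernel, and the data select the pass to be reported at $x_0$. If $f$ has Hölder smoothness $\beta>0$ near $x_0$, with $\beta$ unknown, the mean square error at $x_0$ is $O((\Lambda_N/N)^{2\beta/(2\beta+1)})$. The factor $\Lambda_N$ depends on $f$ and is $O(\log N)$, as in the known adaptive bounds. It also satisfies $\sum_{N\le M}\Lambda_N/N\le C\log M$, with $C$ independent of $f$. Thus, on logarithmic average over sample sizes, the estimator attains the minimax rate for known smoothness. Lower bounds show that this rate, and the moment of the normalized error that is controlled, are best possible.

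## 1. Introduction

**A. Background.** Anderson and de Figueiredo [1] estimate $f$ in two passes. The first gives a rough distribution function $\hat G$, and the second expands in the functions $\exp(2\pi il\hat G)$.

Let $c(h)$ be half the second moment of their nonnegative kernel, let $v(h)$ be the integral of its square, and let $c(h)^2=v(h)/N_2$, where $N_2$ is the size of the second sample. Their main result, Theorem (3.C.13), assumes that $f\in C^5$ vanishes near the endpoints and that $f(x_0)>0$. It states that, with high probability over a large fixed first sample, the conditional bias is at most $\varepsilon c(h)$ as $N_2\to\infty$, while the conditional variance is close to $f(x_0)^2v(h)/N_2$.

Ruppert and Cline [14] iterated the kernel form of this step and showed that $k$ passes give the rate of a kernel of order $2k$. Hössjer and Ruppert [9] found the leading terms of the error. These rates require bandwidths matched to the smoothness of $f$.

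When the smoothness $\beta$ is known, the minimax mean square error at a point has order $N^{-2\beta/(2\beta+1)}$. When it is unknown, the accepted optimal rate is
$$(\log N/N)^{2\beta/(2\beta+1)}.$$
The logarithm was discovered by Lepski [10]; see also Brown and Low [3]. It appears in the pointwise bounds of Lepski, Mammen and Spokoiny [11] and Goldenshluger and Lepski [8]. It persists in refinements that give exact constants [5], adapt to small values of $f$ [13], or treat irregular domains [2].

The lower bounds behind the logarithm use a different density for each $N$. We ask how often a single density can force it. Asymptotics at a fixed function were examined by Brown, Low and Zhao [4], and two other kinds of averaging have been used before. Cai and Low [6] removed the logarithm by averaging the error over large enough neighborhoods of $x_0$. Van Erven, Grünwald and de Rooij [7] resolved a conflict in model selection by accumulating risk over sample sizes. We know of no earlier pointwise bound of the kind proved here.

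**B. Summary of results.** Section 2 analyzes a chain of about $\log_2N$ transformation passes. Section 3 gives a rule for selecting one of them and proves the main result, Theorem (3.C.3). This is an oracle inequality for large $N$, assuming only continuity and positivity at $x_0$. In it the usual factor $\log N$ is replaced by a factor whose logarithmic average is bounded.

Suppose in addition that $f$ is $\beta$-Hölder near $x_0$. Then the estimator has the known adaptive rate at every $N$. Moreover, its mean square error multiplied by $N^{2\beta/(2\beta+1)}$ has bounded $p$th moment under logarithmic averaging for $p\le1+1/(2\beta)$. Section 3.D shows that no estimator which also adapts to higher smoothness can do this for a larger $p$.

**C. Notation and conventions.**

(1) The $X_i$ have density $f$ on $[0,1]$ and distribution function $F$. The point $x_0\in(0,1)$ is fixed, $f$ is continuous at $x_0$, and $f(x_0)>0$.

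(2) $K$ is a fixed even $C^\infty$ probability density supported in $[-1,1]$.

(3) For $t>0$ and $r=\lceil t\rceil-1$, the seminorm $[\phi]_{t,W}$ is the Hölder constant of $\phi^{(r)}$ on $W$ with exponent $t-r$. Given an interval $I\subset[0,1]$ with $x_0$ in its interior, $\mathcal F_\beta$ is the class of densities with $1/L\le f\le L$ on $I$ and $[f]_{\beta,I}\le L$. Nothing is assumed outside $I$.

(4) Until Section 3.D, the constants $c,C,C_1$ depend only on $K$ and on the tuning constant $\kappa$ of Section 3. A constant $C_t$ may also depend on $t$, and $C_\beta$ on $\beta,L,I$. "For large $N$" means $N\ge N_0(f)$, where $N_0$ can be chosen uniformly over each $\mathcal F_\beta$.

(5) The logarithmic average of a sequence is
$$\operatorname{Av}_M(a_N)=\frac1{\log M}\sum_{N=2}^M\frac{a_N}{N},\qquad M\ge2.$$

## 2. Transformed series estimators

**A. Preliminary considerations.** For $0<h\le\frac12$ take the weights $w_l(h)=\int K(y)\cos(2\pi lhy)\,dy$. The periodic kernel $K_h(y)=\sum_lw_l(h)e^{2\pi ily}$ equals $h^{-1}K(y/h)$ for $|y|\le\frac12$.

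Let $g$ be a density on $[0,1]$ with distribution function $G$, and let $\mu$ be a probability measure. One pass produces
$$
(A_h^\mu g)(x)=g(x)\sum_lw_l(h)\Big(\int e^{-2\pi ilG}d\mu\Big)e^{2\pi ilG(x)}
=g(x)\int K_h(G(x)-G(y))\,d\mu(y).\tag{1}
$$
This is again a probability density. When $\mu$ is the empirical measure $\mu_N$, it is the second pass of [1].

For $N\ge2^{16}$ put
$$m=\lfloor\log_2\log_2N\rfloor,\quad n=\lfloor\log_2(N/\log^3N)\rfloor,\quad h_j=2^{-j},\quad\sigma_j^2=2^j/N,$$
and define
$$\hat f_m=A^{\mu_N}_{2^{-m/4}}1,\qquad\hat f_j=A^{\mu_N}_{h_j}\hat f_{j-1}\quad(m<j\le n).\tag{2}$$
Define the nonrandom densities $f_j$, $j\ge m$, in the same way with the true distribution in place of $\mu_N$. They depend on $N$ only through $m$.

Near $x_0$ the map $F$ is bi-Lipschitz. Put $u_0=F(x_0)$ and $W_j=[u_0-3h_j,u_0+3h_j]$, and take $N$ so large that $F^{-1}$ is Lipschitz on a neighborhood of $W_m$. On $W_j$ write
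$$\phi_j=\log(f_j/f)\circ F^{-1},\quad\hat\phi_j=\log(\hat f_j/f)\circ F^{-1},\quad\theta_j=\phi_j(u_0),\quad\hat\theta_j=\hat\phi_j(u_0).\tag{3}$$

We use the norms
$$\|\phi\|_{0,j}=\sup_{W_j}|\phi|,\qquad\|\phi\|_{t,j}=\|\phi\|_{0,j}+h_j^t[\phi]_{t,W_j}\quad(t>0).$$
After rescaling, these are ordinary Hölder norms on $[-3,3]$. So each dominates those of lower order, up to a constant independent of $j$. Note also that $u\in W_j$ implies $[u-3h_j,u+3h_j]\subset W_{j-1}$.

**(4) LEMMA.** *Let $j>m$, and suppose that $\phi=\log(g/f)\circ F^{-1}$ satisfies $\|\phi\|_{0,j-1}\le1$. For $u\in W_j$ set*
$$Y_\phi(u,v)=h_j^{-1}K\Big(h_j^{-1}\int_v^ue^\phi\Big)\quad(v\in W_{j-1}),$$
*and set $Y_\phi(u,v)=0$ for other $v$. Then*
$$K_{h_j}(G(F^{-1}u)-G(y))=Y_\phi(u,F(y))\qquad(0\le y\le1).$$
*Also $\int Y_\phi(u,v)e^{\phi(v)}dv=1$, and $Y_\phi(u,\cdot)$ has total variation $\|K'\|_1/h_j$.*

PROOF. If $|F(y)-u|\le3h_j$, then $G(F^{-1}u)-G(y)=\int_{F(y)}^ue^\phi$. This has modulus at most $3eh_j<\frac12$, so the identity holds. Otherwise both sides vanish, because the integral of $e^\phi$ over each half of $[u-3h_j,u+3h_j]$ is at least $3h_j/e>h_j$. The last two assertions follow by a monotone change of variable. □

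**B. The linear and quadratic parts of a pass.** By Lemma (2.A.4), a nonrandom pass sends $\phi$ to $\phi+\log T_j(\phi)$ on $W_j$, where $T_j(\phi)(u)=\int Y_\phi(u,v)\,dv\ge1/e$. We write this as
$$\phi\longmapsto\phi-K_{h_j}*\phi+Q_j(\phi),\qquad Q_j(\phi)=\log T_j(\phi)+K_{h_j}*\phi.\tag{1}$$

**(2) LEMMA.** *For each $t\ge0$ there is $\delta_t\in(0,1]$ with the following properties.*

(2.1) *If $\|\phi\|_{t,j-1}\le\delta_t$, then $\|Q_j(\phi)\|_{t+1,j}\le C_t\|\phi\|_{t,j-1}^2$.*

(2.2) *If $\|\phi\|_{0,j-1},\|\tilde\phi\|_{0,j-1}\le\delta\le\delta_0$, then $\|Q_j(\phi)-Q_j(\tilde\phi)\|_{0,j}\le C\delta\|\phi-\tilde\phi\|_{0,j-1}$.*

PROOF. Rescale so that $h_j=1$, and drop the second index of the norms. Since $\int Y_\phi e^\phi\,dv=1$, we have $T_j(\phi)=1-K*\phi+R(\phi)$, where
$$R(\phi)=-K*(e^\phi-1-\phi)-\int(Y_\phi-Y_0)(\cdot,v)\,(e^{\phi(v)}-1)\,dv.$$
The function $u\mapsto\int_v^u(e^\phi-1)$ has $(t+1)$-norm at most $C_t\|\phi\|_t$, uniformly in $v$. Since $K$ is smooth, the same bound holds for $(Y_\phi-Y_0)(\cdot,v)$. Hence
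$$\|R(\phi)\|_{t+1}\le C_t\|\phi\|_t^2,\qquad\|K*\phi\|_{t+1}\le C_t\|\phi\|_0.$$
With $z=R(\phi)-K*\phi$ we have $Q_j(\phi)=R(\phi)+\log(1+z)-z$. Expanding the logarithm in the Hölder algebra gives (2.1).

For (2.2), note that $|Y_\phi-Y_{\tilde\phi}|\le C\|\phi-\tilde\phi\|_0$. Therefore $\|R(\phi)-R(\tilde\phi)\|_0\le C\delta\|\phi-\tilde\phi\|_0$. Finally, the derivative of $\log(1+z)-z$ is $O(\delta)$ when $z=O(\delta)$. □

For $k\le j$ let $P_{k,j}$ be the product of the operators $\phi\mapsto\phi-K_{h_l}*\phi$ over $k<l\le j$. It maps functions on $W_k$ to functions on $W_j$.

**(3) LEMMA.** *$P_{k,j}$ is convolution with a signed measure of total variation at most $C$. For $t>0$,*
$$\|P_{k,j}\phi\|_{0,j}\le C_th_j^t[\phi]_{t,W_k}\qquad(j-k\ge t),\tag{3.1}$$
$$\|P_{k,j}\phi\|_{t,j}\le C_t2^{-t(j-k)}\|\phi\|_{t,k}\qquad(j\ge k).\tag{3.2}$$

PROOF. Telescoping gives $P_{k,j}=\mathrm{Id}-\sum_{l=k+1}^jK_{h_l}*P_{l,j}$. The term $l=j$ has total variation 1. For $l<j$, the symmetry of $K$ gives
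$$\|K_{h_l}-K_{h_l}*K_{h_j}\|_1\le C4^{l-j},$$
and each of the other $j-l-1$ factors has total variation at most 2. So the $l$th term has total variation at most $C2^{l-j}$, and the sum is bounded. In particular $[P_{k,j}\phi]_{t,W_j}\le C[\phi]_{t,W_k}$.

Let $q=\lceil t\rceil\le j-k$, and write $P_{k,j}=P_{j-q,j}P_{k,j-q}$. Each factor lowers the degree of a polynomial, so $P_{j-q,j}$ annihilates polynomials of degree below $q$. On $W_{j-q}$, the function $P_{k,j-q}\phi$ is within $C_th_j^t[\phi]_{t,W_k}$ of its Taylor polynomial of degree $q-1$. This proves (3.1).

Inequality (3.2) follows from (3.1) and the seminorm bound if $j-k\ge q$, and from the total variation bound otherwise. □

**C. Systematic and random error.** We first treat the nonrandom chain.

**(1) THEOREM.**

(1.1) *$\sup_{j\ge m}\|\phi_j\|_{0,j}\to0$ as $N\to\infty$. The convergence is uniform over each $\mathcal F_\beta$.*

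(1.2) *If $f\in\mathcal F_\beta$ and $N$ is large, then $|\theta_j|\le C_\beta h_j^\beta$ for all $j\ge C_\beta m$.*

(1.3) *If also $\beta$ is an integer and $f^{(\beta)}$ is continuous near $x_0$, then $|\theta_j|\le\varepsilon_Nh_j^\beta$ for those $j$, where $\varepsilon_N\to0$.*

PROOF. As long as the preceding $\phi_k$ are small, (2.B.1) gives
$$\phi_j=P_{m,j}\phi_m+\sum_{k=m+1}^jP_{k,j}Q_k(\phi_{k-1}).\tag{1.4}$$
Put $\nu_j=\|\phi_j\|_{0,j}$. Since $f_m=K_{2^{-m/4}}*f$, continuity at $x_0$ gives $\nu_m\to0$, and the convergence is uniform over $\mathcal F_\beta$. Use (2.B.2.1) with $t=0$ and (2.B.3.2) with $t=1$:
$$\nu_j\le C\nu_m+C\sum_{k=m+1}^j2^{-(j-k)}\nu_{k-1}^2.$$
When $\nu_m$ is small, induction yields $\nu_j\le2C\nu_m$. This justifies (1.4) for every $j$ and proves (1.1).

Now let $f\in\mathcal F_\beta$. On a fixed neighborhood of $x_0$, both $f$ and $f_m$ are bounded below and have bounded Hölder norms of order $\beta$. Near $u_0$, the Hölder norm of $F^{-1}$ of order $\beta+1$ is bounded. Hence $[\phi_m]_{\beta,W_m}\le C_\beta$.

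Redefine $\nu_j=\|\phi_j\|_{\beta,j}$. Again $\nu_m\to0$ uniformly, and the same lemmas give
$$\nu_j\le C_\beta2^{-\beta(j-m)}\nu_m+C_\beta\sum_{k=m+1}^j2^{-\beta(j-k)}\nu_{k-1}^2.$$
For small $\nu_m$, induction yields $\nu_j\le2C_\beta\nu_m2^{-\beta(j-m)}$.

Fix $s$ with $\beta<s<\min(\beta+1,2\beta)$. In (1.4), apply (2.B.3.1) to the first term and (2.B.3.2) with $t=s$ to the others. For $j\ge m+\beta$,
$$|\theta_j|\le C_\beta h_j^\beta[\phi_m]_{\beta,W_m}+C_\beta\sum_{k=m+1}^j2^{-s(j-k)-2\beta(k-m)}.$$
The sum is at most $C_\beta2^{-s(j-m)}$, which is at most $C_\beta2^{-m}h_j^\beta$ once $(s-\beta)j\ge(s+1)m$. This proves (1.2).

Under the hypothesis of (1.3), $f_m\to f$ in $C^\beta$ near $x_0$. So $[\phi_m]_{\beta,W_m}\to0$, and the same bound proves (1.3). □

**(2) THEOREM.** *There is $\kappa_0\ge1$, depending only on $K$, with the following property. For large $N$ there are an event $\Omega$ and random variables $0\le D_m\le\dots\le D_n$ such that, for $m\le j\le n$ and $t>0$,*

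(2.1) *on $\Omega$ we have $|\hat\theta_j|\le1$ and $|\hat\theta_j-\theta_j|\le D_j$;*

(2.2) $\Pr(\Omega\cap\{D_j>\kappa_0\sigma_j\sqrt t\})\le Ce^{-t}$;

(2.3) $\Pr(\Omega^c)\le C\exp(-c\log^3N)$.

PROOF. Let $Z$ be the empirical measure of the uniform variables $F(X_i)$ minus Lebesgue measure. Put
$$\Xi_m=2^{m/2}\sup_u|Z([0,u])|,\qquad\Xi_k=h_k^{-1}\sup_B|Z(B)|\quad(k>m),$$
where $B$ ranges over subintervals of $W_{k-1}$.

The Dvoretzky–Kiefer–Wolfowitz inequality [12] states that the empirical distribution function of $q$ independent observations has uniform error above $\varepsilon$ with probability at most $2e^{-2q\varepsilon^2}$. It applies directly to $\Xi_m$. For $k>m$, apply it conditionally on the number of points in $W_{k-1}$, and apply Bernstein's inequality to that number, which is binomial with mean $12Nh_k$. In both cases
$$\Pr\{\Xi_k>C(\sigma_k\sqrt t+\sigma_k^2t)\}\le Ce^{-t}.\tag{2.4}$$

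Let $d_j=\|\hat\phi_j-\phi_j\|_{0,j}$. Integration by parts gives $|\hat f_m-f_m|\le C2^{-m/4}\Xi_m$ almost surely. For large $N$ we have $f_m\ge f(x_0)/2$ on $F^{-1}(W_m)$. Hence, for large $N$, $d_m\le\Xi_m$ whenever $\Xi_m\le1$.

For $j>m$, if $\|\hat\phi_{j-1}\|_{0,j-1}\le1$, integration by parts and Lemma (2.A.4) give
$$\Big|\int Y_{\hat\phi_{j-1}}(u,v)\,dZ(v)\Big|\le\|K'\|_1\Xi_j\qquad(u\in W_j).$$
This bound holds sample by sample, so the reuse of the data is harmless. When $\Xi_j$ is small, $\hat\phi_j$ is therefore obtained from $\hat\phi_{j-1}$ by (2.B.1), up to an error of at most $C\Xi_j$.

Let $\delta$ be small. Suppose that $\Xi_k\le\delta$ for $k\le j$, and that $\|\phi_k\|_{0,k},\|\hat\phi_k\|_{0,k}\le2\delta$ for $k<j$. Subtract (1.4) from its sample version and use (2.B.2.2) and the total variation bound of Lemma (2.B.3). This gives
$$d_j\le C_1\sum_{k=m}^j\Xi_k+C_1\delta\sum_{k=m}^{j-1}d_k,\tag{2.5}$$
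where $C_1\ge1$ does not depend on $\delta$. Fix such a $\delta\le\min(\delta_0/2,1/(12C_1))$, and set
$$D_j=2C_1\sum_{k=m}^j2^{(j-k)/4}\Xi_k,\qquad\Omega=\{D_n\le\delta\}.$$
Then $\sum_{k<j}D_k\le6D_j$. By (1.1), $\|\phi_k\|_{0,k}\le\delta$ for all $k$ when $N$ is large. On $\Omega$, induction in (2.5) now gives $d_j\le D_j\le\delta$, which also maintains the suppositions needed for (2.5). This proves (2.1).

Apply (2.4) with $t+j-k$ in place of $t$, and sum over $k\le j$. For a suitable $\kappa_0\ge1$,
$$\Pr\{D_j>\kappa_0\sigma_j\sqrt t\}\le Ce^{-t}\qquad(1\le t\le\sigma_j^{-2}).$$
For $t<1$, (2.2) is trivial, and for $t>\sigma_j^{-2}$ the event in (2.2) is empty. Finally take $j=n$ and $t=\delta^2/(\kappa_0\sigma_n)^2$. Since $\sigma_n^{-2}\ge\log^3N$, we obtain (2.3). □

## 3. A data-adaptive estimator

**A. Motivation.** The usual selection rules ignore a difference between passes $j<k$ until it exceeds about $\sigma_k\sqrt{\log N}$. We use $\sigma_k\sqrt{k-j}$ instead. Informally, a drop in the bias of size $\sigma_k\sqrt S$ can then be overlooked only if the bias was nearly constant over about $S$ preceding passes. Only $\log_2M$ passes are involved up to sample size $M$, so a given density has room for few long stretches of this kind. Each drop also becomes visible as $N$ grows. Lemma (3.C.2) makes this count precise.

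**B. Construction of the estimator.** Fix $\kappa\ge4\kappa_0$, and put $\lambda_{j,k}=\kappa\sigma_k\sqrt{k-j}$.

**(1) Adaptive estimator.** Compute the passes (2.A.2) and
$$\hat B(j)=\max_{j\le k\le n}\Big\{\Big|\log\frac{\hat f_k(x_0)}{\hat f_j(x_0)}\Big|-\lambda_{j,k}\Big\}\ge0.$$
Let $\hat\jmath$ be the smallest minimizer of $\hat B(j)+\sigma_j$ over $m\le j\le n$, and report $\hat f=\hat f_{\hat\jmath}$. If some $\hat f_j(x_0)$ vanishes, take $\hat\jmath=m$. For $N<2^{16}$ take $\hat f=1$.

*Remark.* The form of the criterion is that of Goldenshluger and Lepski [8], and level-dependent thresholds are familiar from [11] and [15]. The rule needs no information about $f$. Its output is a probability density, selected for accuracy at the given point $x_0$.

**C. Asymptotic error analysis.** Write
$$R_N(f)=E\big[(\hat f(x_0)-f(x_0))^2\big],\qquad b_k=\max_{k\le l\le n}|\theta_l|.$$
Thus $b_k$ is the monotone envelope of the systematic relative error, as in [11].

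**(1) DEFINITION.** A pair $m\le j<k\le n$ is *hidden at $N$* if $|\theta_k|\le|\theta_j|/4$ and
$$|\theta_l-\theta_j|\le\lambda_{j,l}+|\theta_j|/10\qquad(j\le l\le k).\tag{1.1}$$
Let $S_N$ be the largest value of $\theta_j^2/\sigma_k^2$ over hidden pairs. Set $S_N=0$ if there are none, or if $N$ is too small for Section 2 to apply. Put $\Lambda_N=1+S_N$. These quantities are nonrandom.

**(2) LEMMA.** *For all $N,M\ge2$ we have $\Lambda_N\le C\log N$ and $\operatorname{Av}_M(\Lambda_N)\le C$.*

PROOF. When $S_N>0$, choose a pair $(j,k)$ attaining it, and put $\gamma=k-j$ and $\Delta=|\theta_j|$. By (1.1),
$$j\le l\le k\ \text{ and }\ |\theta_l|\le\tfrac25\Delta\quad\Longrightarrow\quad\Delta^2\le4\kappa^2\gamma\,2^l/N.\tag{2.1}$$
Taking $l=k$ gives $S_N\le4\kappa^2\gamma\le C\log N$.

Call $N$ *costly* if $S_N\ge100\kappa^2$. The other $N$ contribute at most $C$ to the average. To a costly $N$ attach the set $H_N$ of integers in $[j,j+\gamma/2]$. It has at least $\gamma/2$ elements. For $l\in H_N$,
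$$\lambda_{j,l}\le\kappa\sigma_k2^{-\gamma/4}\sqrt{\gamma/2}\le\kappa\sigma_k\le\Delta/10.$$
So (1.1) gives
$$\tfrac45\Delta\le|\theta_l|\le\tfrac65\Delta\qquad(l\in H_N).\tag{2.2}$$

Now fix a value of $m$. All sample sizes with this value share one sequence $(\theta_l)$. Let $N\le N'$ be two costly sizes among them, with primes marking the quantities of $N'$, and suppose that $H_N$ meets $H_{N'}$. Then $k\ge j'$, and (2.2) gives $\Delta\le\frac32\Delta'$.

The index $l=\min(k,k')$ lies in $[j',k']$ and satisfies $|\theta_l|\le\max(\Delta,\Delta')/4\le\frac38\Delta'$. Applying (2.1) at $N'$, we find
$$\Delta^2\le\tfrac94\Delta'^2\le9\kappa^2\gamma'\,2^k/N'.$$
Since $S_N=N\Delta^2/2^k$, this says that
$$\frac{S_N}{N}\le\frac{9\kappa^2\gamma'}{N'}\le\frac{18\kappa^2|H_{N'}|}{N'}.\tag{2.3}$$

Select the largest costly $N'$ with the given $m$. Remove every costly $N\le N'$ with this $m$ whose set meets $H_{N'}$, including $N'$ itself. At most $N'$ sizes are removed, so by (2.3) they contribute at most $18\kappa^2|H_{N'}|$ to $\sum S_N/N$. Repeat with the largest remaining size until none is left.

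The selected sets $H_{N'}$ are disjoint subsets of $[1,2^{m+1}]$, because $n\le\log_2N'<2^{m+1}$. Hence the costly sizes with the given $m$ contribute at most $18\kappa^22^{m+1}$. The sum of these bounds over $m\le\log_2\log_2M$ is at most $C\log M$. □

We come to the main result.

**(3) THEOREM.** *Suppose that*

(3.1) *$f$ is continuous at $x_0\in(0,1)$ and $f(x_0)>0$;*

(3.2) *$K$ satisfies* (1.C.2), *and $\hat f$ is defined by* (3.B.1).

*Then for large $N$,*
$$R_N(f)\le Cf(x_0)^2\min_{m\le k\le n}\Big\{b_k^2+\frac{\Lambda_N}{Nh_k}\Big\},\tag{3.3}$$
*where, for all $N,M\ge2$,*
$$1\le\Lambda_N\le C\log N,\qquad\sum_{N=2}^M\frac{\Lambda_N}{N}\le C\log M.\tag{3.4}$$
*The constant $C$ depends only on $K$ and $\kappa$.*

PROOF. Lemma (2) gives (3.4).

Each pass multiplies the estimate by at most $CN$, so $\hat f(x_0)\le\exp(C\log^2N)$. By (2.C.2.3), the event $\Omega^c$ contributes at most $f(x_0)^2/N$ to $R_N(f)$ for large $N$. On $\Omega$ we have $|\hat f(x_0)/f(x_0)-1|\le2|\hat\theta_{\hat\jmath}|$. It remains to bound $E[\hat\theta_{\hat\jmath}^2;\Omega]$, and we work on $\Omega$ from here on.

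Let $J$ be the smallest $j\in[m,n]$ with $b_j\le\sigma_j$, or $J=n$ if there is none. Put $\rho=b_J+\sigma_J$. If $k>J$, then $\rho\le2\sigma_k$. If $k<J$, then $b_k\ge b_J$ and $b_k\ge b_{J-1}>\sigma_J/\sqrt2$. Therefore
$$\rho^2\le C\min_k(b_k^2+\sigma_k^2).\tag{3.5}$$

Let $V=\hat B(J)+\sigma_J$. Since $|\hat\theta_k-\hat\theta_J|\le2b_J+2D_k$ for $k>J$,
$$V\le2\rho+\max_{k>J}(2D_k-\lambda_{J,k})_+,$$
where an empty maximum is zero. By (2.C.2.2) and $\kappa\ge4\kappa_0$,
$$E[(2D_k-\lambda_{J,k})_+^4;\Omega]\le C\sigma_k^4e^{-4(k-J)}=C\sigma_J^4(4e^{-4})^{k-J}.$$
Summing over $k$, and using (2.C.2.2) once more, we get
$$E[V^4;\Omega]\le C\rho^4,\qquad E[D_J^2;\Omega]\le C\rho^2.\tag{3.6}$$
The definition of $\hat\jmath$ gives $\hat B(\hat\jmath)+\sigma_{\hat\jmath}\le V$.

*Case $\hat\jmath\ge J$.* If $\hat\jmath>J$, then $J<n$, so $\rho\le2\sigma_J$. Using $\sqrt i\le2^{i/2}$, we have
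$$\lambda_{J,\hat\jmath}\le\kappa\sigma_{\hat\jmath}^2/\sigma_J\le2\kappa V^2/\rho.$$
If $\hat\jmath=J$, then $\lambda_{J,\hat\jmath}=0$. In either event
$$|\hat\theta_{\hat\jmath}|\le|\hat\theta_J|+\hat B(J)+\lambda_{J,\hat\jmath}\le b_J+D_J+V+2\kappa V^2/\rho.$$
By (3.6), this case contributes at most $C\rho^2$.

*Case $j=\hat\jmath<J$.* Here $|\hat\theta_j|\le|\theta_j|+D_J$. Since $\hat B(j)\le V$,
$$|\theta_l-\theta_j|\le\lambda_{j,l}+V+2D_J\qquad(j\le l\le J).$$
The outcomes with $|\theta_j|\le10(V+2D_J)$ contribute at most $C\rho^2$, by (3.6). For all other outcomes, the inequality in (1.1) holds for $j\le l\le J$.

Take such an outcome and any $k\in[m,J]$. If $|\theta_j|>4b_k$, then $k>j$ and $|\theta_k|<|\theta_j|/4$. The pair $(j,k)$ is then hidden, so $\theta_j^2\le S_N\sigma_k^2$. Thus
$$\theta_j^2\le16b_k^2+S_N\sigma_k^2\qquad(m\le k\le J).$$
For $k>J$, the bound at $J$ together with $b_J\le\sigma_J\le\sigma_k$ gives $\theta_j^2\le(16+S_N)\sigma_k^2$. Combining both cases with (3.5) proves (3.3). □

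**(4) COROLLARY.** *Let $\beta>0$, and put $r_N(f)=N^{2\beta/(2\beta+1)}R_N(f)$. For every $f\in\mathcal F_\beta$ and $N\ge2$,*
$$R_N(f)\le C_\beta(\Lambda_N/N)^{2\beta/(2\beta+1)}.\tag{4.1}$$
*In particular $R_N(f)\le C_\beta(\log N/N)^{2\beta/(2\beta+1)}$, and*
$$\sup_{M\ge2}\ \sup_{f\in\mathcal F_\beta}\operatorname{Av}_M\big(r_N(f)^p\big)<\infty\qquad\text{for }0<p\le1+\frac1{2\beta}.\tag{4.2}$$
*If $f\in\mathcal F_\beta$, $\beta$ is an integer and $f^{(\beta)}$ is continuous near $x_0$, then $\operatorname{Av}_M(r_N(f)^p)\to0$ for these $p$.*

PROOF. In (3.3), choose $2^k$ within a factor 2 of $(N/\Lambda_N)^{1/(2\beta+1)}$. For large $N$ this $k$ lies between $C_\beta m$ and $n$, so (2.C.1.2) gives (4.1). The finitely many remaining $N$ are absorbed in $C_\beta$, since $\hat f$ is bounded for each $N$. Then $r_N(f)^p\le C_\beta\Lambda_N$, which gives (4.2).

For the last assertion, multiply the chosen $2^k$ by a fixed small power of two, $\varepsilon$, and use (2.C.1.3). This gives $r_N(f)\le(C_\beta\varepsilon+o(1))\Lambda_N^{2\beta/(2\beta+1)}$. Average, and let $\varepsilon\to0$. □

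*Discussion.* We first compare with [1]. By Chebyshev's inequality, a nonnegative kernel has at least half its mass in $|y|\le2\sqrt{c(h)}$, so $v(h)\ge1/(16\sqrt{c(h)})$. The bandwidth of [1], which solves $c(h)^2=v(h)/N$, therefore has $c(h)\ge(16N)^{-2/5}$.

For any $\beta>2$ and $f\in\mathcal F_\beta$, Corollary (4) gives $R_N(f)=o(N^{-4/5})$. Hence the bias of $\hat f(x_0)$ is $o(c(h))$ and its variance is $o(v(h)/N)$, without conditioning or iterated limits. Under the $C^5$ hypothesis of [1], the error is $O((\log N/N)^{10/11})$ at every $N$, and $\operatorname{Av}_M(N^{10/11}R_N(f))\to0$.

We next compare with the adaptive bounds of Section 1.A. They allow $r_N(f)$ to be of order $(\log N)^{2\beta/(2\beta+1)}$ at every sample size. By (4.2) and Markov's inequality, the set of $N$ with $r_N(f)>z$ has upper logarithmic density at most $C_\beta z^{-1-1/(2\beta)}$. So for any $z_N\to\infty$, however slowly, each $f\in\mathcal F_\beta$ satisfies
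$$R_N(f)\le z_NN^{-2\beta/(2\beta+1)}$$
outside a set of sample sizes of logarithmic density zero. That set depends on $f$.

**D. Optimality of the averaged bound.** We now show that the rate and the range of $p$ in (4.2) cannot be improved. The second part strings together, within one density, the two-point arguments of Lepski [10] and Brown and Low [3].

**(1) THEOREM.** *Let $\beta>0$, and let the constant $L$ in $\mathcal F_\beta$ be large enough. Let $T_N$ be any estimators of $f(x_0)$, with mean square errors $R_N^*(f)$, and put $r_N^*(f)=N^{2\beta/(2\beta+1)}R_N^*(f)$.*

(1.1) *We have $\liminf_M\sup_{f\in\mathcal F_\beta}\operatorname{Av}_M(r_N^*(f))>0$.*

(1.2) *Suppose that, for some $\alpha>2\beta/(2\beta+1)$, every positive $C^\infty$ density $g$ on $[0,1]$ satisfies $\sup_M\operatorname{Av}_M(N^\alpha R_N^*(g))<\infty$. Then there is a single $f\in\mathcal F_\beta$ such that*
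$$\limsup_{M\to\infty}\operatorname{Av}_M\big(r_N^*(f)^p\big)=\infty\qquad\text{for every }p>1+\frac1{2\beta}.$$

PROOF. Take $\psi\in C^\infty$ supported in $[-1,1]$, with $\int\psi=0$ and $\psi=1$ on $[-\frac12,\frac12]$. Put $\psi_\eta(x)=\eta^\beta\psi((x-x_0)/\eta)$.

If $\eta_1$ is small and $\eta_{i+1}\le\eta_i/4$, then 1 plus any subsum of $\sum_i\psi_{\eta_i}$ is a density with values in $[\frac12,\frac32]$. It also belongs to $\mathcal F_\beta$. For integer $\beta$ this holds because the bounded derivatives $\psi_{\eta_i}^{(\beta)}$ have disjoint supports. For other $\beta$, with fractional part $\tau$, it follows from
$$\sum_i\min(\eta_i^\tau,|x-y|\eta_i^{\tau-1})\le C_\tau|x-y|^\tau.$$
Two such densities that differ only in the term $\psi_\eta$ differ by $\eta^\beta$ at $x_0$. Their chi-square divergence is at most $2\|\psi\|_2^2\eta^{2\beta+1}$.

For (1.1), let $\eta_{i+1}=\eta_i/4$, and include each term independently with probability $\frac12$. For large $N$, choose $i$ so that $N\eta_i^{2\beta+1}$ lies between two small positive constants. Given the other terms, the two possible laws of the sample are then within $\frac12$ in total variation. By the two-point testing bound, the prior mean of $r_N^*(f)$ is bounded below by a positive constant. Averaging over $N$ proves (1.1).

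For (1.2), put $2\varepsilon=\alpha-2\beta/(2\beta+1)$ and $g_0=1$. Given $g_{i-1}$, choose a large integer $M_i$, and set
$$\eta_i^{2\beta+1}=\frac{\varepsilon\log M_i}{8\|\psi\|_2^2M_i},\qquad g_i=g_{i-1}+\psi_{\eta_i}.$$
By the hypothesis and Markov's inequality, at least half of the $N\in(M_i,2M_i]$ satisfy $R_N^*(g_{i-1})\le C(g_{i-1})M_i^{-\alpha}\log M_i$. For these $N$ let
$$\mathcal E_N=\{|T_N-g_{i-1}(x_0)|\ge\eta_i^\beta/2\}.$$
If $M_i$ is large enough, then $\Pr_{g_{i-1}}(\mathcal E_N)\le M_i^{-\varepsilon}$, and the Cauchy–Schwarz inequality gives
$$\Pr\nolimits_{g_i}(\mathcal E_N)^2\le M_i^{-\varepsilon}\exp\big(4M_i\|\psi\|_2^2\eta_i^{2\beta+1}\big)=M_i^{-\varepsilon/2}\le\tfrac1{16}.$$

Let the $M_i$ increase so fast that $\eta_{i+1}\le\eta_i/4$ and that $f=\lim g_i$ satisfies
$$\|f-g_i\|_\infty\le\min\{\eta_i^\beta/4,\ 1/(8M_i)\}\qquad\text{for all }i\ge1.$$
For $N\le2M_i$, the laws of the sample under $f$ and $g_i$ are then within $\frac18$ in total variation. So $\Pr_f(\mathcal E_N)\le\frac12$ for the selected $N$. Outside $\mathcal E_N$ we have $|T_N-f(x_0)|\ge\eta_i^\beta/4$.

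Hence $r_N^*(f)\ge c(\log M_i)^{2\beta/(2\beta+1)}$ for at least half of the $N\in(M_i,2M_i]$, with $c>0$ independent of $i$. It follows that
$$\operatorname{Av}_{2M_i}\big(r_N^*(f)^p\big)\ge c_p(\log M_i)^{2\beta p/(2\beta+1)-1},$$
which tends to infinity when $p>1+1/(2\beta)$. □

## 4. Summary and conclusions

Repeating the transformation step of [1] at doubling resolutions gives densities whose systematic error has any order that the smoothness of $f$ permits, although the kernel is nonnegative. A data-driven choice among them attains the usual adaptive rate at every sample size, for densities that are positive and Hölder near the point of estimation. On logarithmic average over sample sizes it also attains the rate for known smoothness, in every moment up to the sharp order $1+1/(2\beta)$.

The worst case at a single sample size still carries the logarithm, as it must. The results require $f(x_0)>0$, the constants have not been optimized, and no claim is made about small samples.

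## REFERENCES

[1] Anderson, G. L. and de Figueiredo, R. J. P. (1980). An adaptive orthogonal-series estimator for probability density functions. *Ann. Statist.* **8** 347–376.

[2] Bertin, K., Klutchnikoff, N. and Ouimet, F. (2023). A new adaptive local polynomial density estimation procedure on complicated domains. arXiv:2308.01156.

[3] Brown, L. D. and Low, M. G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. *Ann. Statist.* **24** 2524–2535.

[4] Brown, L. D., Low, M. G. and Zhao, L. H. (1997). Superefficiency in nonparametric function estimation. *Ann. Statist.* **25** 2607–2625.

[5] Butucea, C. (2001). Exact adaptive pointwise estimation on Sobolev classes of densities. *ESAIM Probab. Statist.* **5** 1–31.

[6] Cai, T. T. and Low, M. G. (2005). Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. *Ann. Statist.* **33** 184–213.

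[7] van Erven, T., Grünwald, P. and de Rooij, S. (2012). Catching up faster by switching sooner. *J. Roy. Statist. Soc. Ser. B* **74** 361–417.

[8] Goldenshluger, A. and Lepski, O. (2014). On adaptive minimax density estimation on $\mathbb R^d$. *Probab. Theory Related Fields* **159** 479–543.

[9] Hössjer, O. and Ruppert, D. (1995). Asymptotics for the transformation kernel density estimator. *Ann. Statist.* **23** 1198–1222.

[10] Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.* **35** 454–466.

[11] Lepski, O. V., Mammen, E. and Spokoiny, V. G. (1997). Optimal spatial adaptation to inhomogeneous smoothness. *Ann. Statist.* **25** 929–947.

[12] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.

[13] Patschkowski, T. and Rohde, A. (2016). Adaptation to lowest density regions with application to support recovery. *Ann. Statist.* **44** 255–287.

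[14] Ruppert, D. and Cline, D. B. H. (1994). Bias reduction in kernel density estimation by smoothed empirical transformations. *Ann. Statist.* **22** 185–210.

[15] Spokoiny, V. and Vial, C. (2009). Parameter tuning in pointwise adaptation using a propagation approach. *Ann. Statist.* **37** 2783–2807.
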